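# Retrieval by Nucleation in Self-controlled Sparsely Coded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern-independent wiring is constructed on which a sparsely coded Hebbian network, with a local version of the self-control threshold, retrieves a pattern from a random cue of any fixed positive overlap, at any fixed fraction $\rho<1$ of the capacity $1/(2a|\ln a|)$. The mean connectivity is $C$ and no degree exceeds $2C$. The result is proved for pattern and cue activity $a\to0$ with $aC\gg|\ln a|$, when $\ln N$ lies between a large multiple of $aC$ and a small multiple of $aC|\ln a|$. In this range the critical overlap falls as a power of the number $N$ of neurons, and for the same update rule no wiring with in-degrees $O(C)$ has a better exponent. The information gained by retrieval comes arbitrarily close to $1/2$ nat per synapse, against at most $2/27$ for random dilution.

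---

A Hebbian network with patterns of small activity $a$ supports a loading of about $1/(2a|\ln a|)$, which amounts to $1/2$ nat per synapse [1,2]. This figure is reached by starting the network in the very pattern it has to recall. A useful memory must start from less, and then the neural activity has to be controlled [3].

Dominguez and Bollé [4] let the network do this itself, through a threshold proportional to the standard deviation of the crosstalk noise. Their self-control mechanism, introduced for random dilution, was extended to layered, fully connected and noisy models [5]. In all of these the basins of attraction still shrink as the loading grows. Other wirings have been examined numerically and by mean-field methods. Random connections were found to perform best overall in [6], while benefits of small-world and modular structure are reported in [7,8]. Spatial coupling improves error correction for patterns lying in a subspace, when some neurons are clamped to their correct values [9].

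The question is therefore whether the trade-off between loading and basins belongs to self-controlled Hebbian retrieval, or only to the wirings that have been tried.

In this Letter we show that, in the sparse limit and for sufficiently large networks, a change of wiring removes the trade-off for random cues. We use the fluctuations of order $1/\sqrt{aC}$ in the overlap seen by a single neuron, which enter [4] as a discrepancy between theory and simulation. In an extremely diluted network a few neurons see a good cue by accident. If neurons share their inputs, such an accident creates a nucleus from which the pattern spreads. We find the exact condition for this to happen, and prove that under the same rule no wiring with the same in-degrees does better.

Nucleation is familiar from bootstrap percolation [10]. The closest earlier work is that of Tlusty and Eckmann [11], who argue that large metric networks of excitatory neurons are ignited by a vanishing initial activity. Their model stores no patterns. Here one pattern has to spread while all the others, and the crosstalk they cause, stay suppressed for all times. For this we use bounds that are uniform over network states, in the spirit of [12], with the sharp constant needed to reach the capacity.

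We take $N$ neurons $\sigma_{i,t}\in\{0,1\}$ and $p=\alpha C$ patterns with independent bits $\xi_i^\mu\in\{0,1\}$ of mean $a$. A *wiring* gives each neuron a set of inputs $\partial i\not\ni i$, chosen independently of patterns and cue. With $x_i^\mu=\xi_i^\mu-a$, the couplings and fields are those of [4]:

$$
J_{ij}=\frac1{Ca(1-a)}\sum_{\mu=1}^p x_i^\mu x_j^\mu,\qquad h_{i,t}=\sum_{j\in\partial i}J_{ij}(\sigma_{j,t}-a). \tag{1}
$$

The pattern to be recalled is $\xi=\xi^1$. The pairs $(\xi_i,\sigma_{i,0})$ are independent of each other and of the other patterns, with

$$\Pr(\sigma_{i,0}=1)=a,\qquad \Pr(\sigma_{i,0}=1\mid\xi_i=1)=m_0\in[a,1).$$

We write $d_t=N^{-1}\sum_i|\sigma_{i,t}-\xi_i|$ for the Hamming distance, so that retrieval means $d_t\ll a$. The natural parameters are

$$
L=|\ln a|,\qquad k=aC,\qquad \rho=2\alpha aL,\qquad \Lambda=\frac{\ln N}{k}.
$$

The capacity quoted above is $\rho=1$.

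For comparison we first locate the basin for random dilution. The evolution equations of [4] can be written as

$$
m_{t+1}=\Pr[(1-a)M_t+\omega_t>\theta_t],\qquad \nu_{t+1}=\Pr[-aM_t+\omega_t>\theta_t].
$$

Here $M=m-\nu$, the activity is $q=am+(1-a)\nu$, and $\omega_t$ is a centered Gaussian of variance $\alpha Q_t$, with $Q=(1-2a)q+a^2$. Put $Z_t=M_t\sqrt{a/Q_t}$, which is close to 1 in retrieval. Then $Z_0=m_0+o(1)$ and $Z^2\le2\min(m,a/\nu)$ for small $a$. If $Z_t\le(1-\epsilon)\sqrt\rho$, the two field distributions are at most $(1-\epsilon)\sqrt{2L}$ standard deviations apart. Any threshold then gives $m_{t+1}=o(1)$ or $\nu_{t+1}\gg a$, hence $Z_{t+1}=o(1)$. Within these equations, no sequence of thresholds retrieves from a fixed $m_0<\sqrt\rho$ as $a\to0$.

On a general wiring the order parameters have to be local. We define the activity, overlap and signal-to-noise ratio seen by neuron $i$ as

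$$
s_i=\frac1k\sum_{j\in\partial i}\sigma_j,\qquad f_i=\frac1k\sum_{j\in\partial i}\xi_j\sigma_j,\qquad z_i=\frac{f_i}{\sqrt{s_i}},
$$

with $z_i=0$ if $s_i=0$. The self-control threshold of [4] is $\sqrt{2L\alpha Q_t}\simeq\sqrt{\rho q_t/a}$. We fix constants $0<\delta\le\rho<r<1$ and update all neurons in parallel by

$$
\sigma_{i,t+1}=1\iff s_{i,t}\ge\delta\ \text{ and }\ h_{i,t}>\sqrt{r\,s_{i,t}}. \tag{2}
$$

This differs from [4] in three ways. Each neuron measures the activity of its own inputs, the threshold has an arbitrarily small margin $r-\rho$, and firing needs an arbitrarily small quorum $\delta$. The rule does not involve $m_0$.

All limits are taken along sequences with

$$
a\to0,\qquad k/L\to\infty,\qquad \epsilon\le\Lambda\le\gamma L. \tag{3}
$$

Here $\epsilon\in(0,1/2]$ is fixed, $\gamma\in(0,1)$ is a constant supplied by the theorems, and $m_0$ may vary. Since $\ln C=\ln k+L=o(k)$, we are in the regime $\ln C\ll\ln N$ of [4]. "With high probability" (w.h.p.) refers to (3). We ignore the rounding of set sizes to integers.

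Next we construct the wirings $W_\ell$, for $\ell=1,2,\dots$. Put $w=\ell/(\ell+1)$ and call a group of $wC$ neurons a *column*. Start from the Kautz graph. Its vertices are the words of a given length over $\{0,1,2\}$ with no two consecutive letters equal. Each word points to the two words obtained by deleting its first letter and appending a letter. Replace every word by a directed chain of $\ell$ columns, entered at the first column and left at the last. If $\ell\ge2$, add one column to the chain of $0101\ldots$. An arc from one column to another means that every neuron of the first is an input of every neuron of the second.

All in- and out-degrees of $W_\ell$ equal $wC$ or $2wC$, and their mean is $(1+o(1))C$. In $W_1$ they all equal $C$. No column is its own input.

There is a $\tau=O(\ln N)$ such that any two columns, distinct or not, are joined by walks of every length at least $\tau$. For $\ell=1$ this holds because any positive number of letters can be inserted between two words. For $\ell\ge2$, route the walk through $0101\ldots$ and $0202\ldots$, which lie on cycles of the coprime lengths $2\ell+1$ and $2\ell$.

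The results involve the cost of an accidentally good cue. For a neuron with $cC$ inputs let $\psi(x,y)=x\ln(x/y)-x+y$ and

$$
\Psi(f,g)=\psi(f,cm_0)+\psi\big(g,c(1-m_0)\big),
$$

$$
G_c(r)=\min\{\Psi(f,g):\ f>0,\ g\ge0,\ f^2\ge r(f+g)\}.
$$

The constraint forces $f\ge r$, and it allows $(f,g)=(r,0)$. Hence

$$
r\ln\frac{r}{e\,c\,m_0}\ \le\ G_c(r)\ \le\ r\ln\frac{r}{e\,c\,m_0}+c. \tag{4}
$$

For a given wiring, $G$ denotes the minimum of $G_c(r)$ over the positive in-degrees $cC$ that occur in it.

**Theorem 1.** *Fix $\ell$ with $r<\ell/(\ell+1)$. There is a $\gamma>0$, independent of $m_0$, such that the following holds on $W_\ell$ under rule (2). If $G\le(1-\epsilon)\Lambda$, then w.h.p. $d_t\le\epsilon a$ simultaneously for all $t>3\tau$.*

**Theorem 2.** *Fix $D\ge2$. There is a $\gamma>0$, independent of $m_0$, such that under rule (2) w.h.p. all neurons are silent for all $t\ge2$ in each of these cases:*

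*(a) the wiring is arbitrary with in-degrees at most $DC$, and $G\ge(1+\epsilon)\Lambda$;*

*(b) each connection is present independently with probability $C/N$, and $m_0\le\sqrt r-\epsilon$.*

Thus, up to the margin $\epsilon$, the condition $G<\Lambda$ describes the basin of $W_\ell$ exactly, and no wiring with the same in-degrees has a larger one. In particular, for $r<1/2$ the wiring $W_1$ is optimal among all wirings of in-degree $C$. For $r=0.4$ and $\Lambda=2$, Eq. (4) shows that $W_1$ retrieves from $m_0=0.013$, whereas random dilution fails at $m_0=0.63$.

For any $\rho<1$ we can choose $r$ and $\ell$ as in Theorem 1. By (4), $W_\ell$ then retrieves if

$$m_0\ge e^{2/r}N^{-(1-\epsilon)/(raC)},$$

while every wiring with in-degrees at most $DC$ fails if

$$m_0\le \frac r{eD}\,N^{-(1+\epsilon)/(raC)}.$$

At $\Lambda=\gamma L$ the same wiring serves every $m_0\ge a^{\gamma/2}$. The bound on the degrees is what makes the problem nontrivial, since a hub with $c\ge r/m_0^2$ has $G_c=0$ and needs no fluctuation.

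To prove the theorems we first separate signal from noise. Call a neuron *marked* if $\xi_i=1$ or $\sigma_{i,0}=1$. A set of at most $DC$ neurons contains at least $Kk$ marked ones with probability at most $(2eD/K)^{Kk}$. For $K=L/\sqrt{\ln L}$ this is $o(1/N)$. So w.h.p. every input set, and hence every column, contains $o(kL)$ marked neurons. We assume this from now on. For every state with $s_i\le L$, Eq. (1) then gives

$$
h_i=\xi_if_i+\omega_i\big((\sigma-a)1_{\partial i}\big)+O(aL),\qquad
\omega_i(v)=\frac1{k(1-a)}\sum_{\mu\ge2}\sum_jx_i^\mu x_j^\mu v_j. \tag{5}
$$

Two counts will be used repeatedly. An input set or column has $e^{o(kL)}$ subsets of marked neurons. If $n$ is a fixed multiple of $k$, it has at most $e^{(1+o(1))nL}$ subsets of size at most $n$.

Noise estimates are conditional on $\xi$, the cue and the wiring. The first one says that a group of neurons obeys the tail bound that independent Gaussian noises would give.

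**Lemma 1.** *Fix $y,B>0$, and let $|F|\le n\le\rho k/(40yB)$. For $i\in F$ let $v^i$ be a deterministic vector that vanishes on $F$, with $\|v^i\|_\infty\le B$ and $\|v^i\|_2^2\le(1+o(1))k$. Then, uniformly,*

$$
\Pr\Big[\sum_{i\in F}\omega_i(v^i)\ge yn\Big]\le\exp\big[-(1-o(1))\,nLy^2/\rho\big].
$$

*Proof.* Put $\vartheta=2Ly/\rho$ and $b_{ij}=\vartheta v_j^i/[k(1-a)]$. Then $|b_{ij}|\le\lambda:=2\vartheta B/k$, with $\lambda\to0$ and $\lambda n\le L/10$. Also $\sum b_{ij}^2\le\Gamma$, where $\Gamma=(1+o(1))n\vartheta^2/k=O(L^2)$. We claim that for one pattern $x$,

$$
\mathbb E\exp\sum_{i\in F,\,j\notin F}b_{ij}x_ix_j\le1+(1+o(1))\,a^2\Gamma/2. \tag{6}
$$

Let $u_j=\sum_ib_{ij}x_i$, $R=\sum_ju_j^2$ and $U=\lambda\sum_{i\in F}|x_i|$, so that $|u_j|\le U\le L/10$. We average over the $x_j$ with $j\notin F$, using

$$\mathbb Ee^{ux_j}\le\exp[a(e^u-1-u)]\le\exp(au^2e^{|u|}/2).$$

With $Y=aRe^U/2\le a^{0.9}R$, the left side of (6) is at most $\mathbb Ee^Y\le1+\mathbb EY+\mathbb E[Y^2e^Y]$.

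To bound $\mathbb EY$, note that $\mathbb Ee^U\le e^{3a\lambda n}=1+o(1)$. Under the law tilted by $e^U$ the bits in $F$ remain independent, with a mean $a'\in[a,ae^\lambda]$. The tilted mean of $R$ is therefore at most $a'\Gamma+(a'-a)^2n\Gamma=(1+o(1))a\Gamma$. Hence $\mathbb EY\le(1+o(1))a^2\Gamma/2$.

For the remainder put $\Gamma_j=\sum_ib_{ij}^2$. Hoeffding's lemma gives $\mathbb Ee^{\beta u_j}\le e^{\beta^2\Gamma_j/8}$ for all real $\beta$. Averaging over a Gaussian $\beta$ gives $\mathbb Ee^{u_j^2/\Gamma_j}\le\sqrt2$ when $\Gamma_j>0$, and convexity gives $\mathbb Ee^{R/\Gamma}\le\sqrt2$. Since $\mathbb ER\le a\Gamma$ and $a^{0.9}\Gamma\to0$, the Cauchy–Schwarz inequality yields

$$
\mathbb E[Y^2e^Y]\le a^{1.8}(\mathbb ER)^{1/2}\big(\mathbb E[R^3e^{2a^{0.9}R}]\big)^{1/2}=O(a^{2.3}\Gamma^2)=o(a^2\Gamma).
$$

This proves (6). The patterns are independent and $pa^2=\rho k/(2L)$. Markov's inequality thus bounds the probability by $\exp[-\vartheta yn+(1+o(1))\rho n\vartheta^2/(4L)]$, which is the assertion. ∎

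From here on $\eta>0$ is a small constant with $\sqrt\rho<\sqrt r-3\eta$. In $W_\ell$ all neurons of a column see the same $f$, $s$ and $z$. The next lemma controls one update for a whole class of states at once. It can therefore be iterated indefinitely, whatever correlations the feedback creates.

**Lemma 2.** *For every sufficiently small $\kappa>0$ there is a $\gamma>0$ such that the following holds w.h.p. on $W_\ell$. Take any state with at most $\kappa k$ active unmarked neurons in each column, and update it. Then:*

*(i) in every column at most $\kappa k$ neurons with $\xi_i=0$ fire;*

*(ii) in every column that saw $z\ge\sqrt r+3\eta$, at most $\kappa k$ neurons with $\xi_i=1$ fail to fire.*

*Proof.* Fix a column with input set $\partial$ and put $n=\kappa k/2$. Its active inputs form a marked set $S$ and an unmarked set $T$ with $|T|\le4n$. Let $\bar s=\max(\delta,|S|/k)$ and $v^S=(1_S-a1_\partial)/\sqrt{\bar s}$. The noise in (5) is $\sqrt{\bar s}\,\omega_i(v^S)+\omega_i(1_T)$. We show that, for all $S$ and $T$, each of the following holds for fewer than $n$ neurons of the column:

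$$
|\omega_i(1_T)|\ge3\sqrt{2\kappa};\qquad \omega_i(v^S)\ge\sqrt r-2\eta;\qquad \xi_i=1\ \text{ and }\ \omega_i(v^S)\le-\eta. \tag{7}
$$

In each case we apply Lemma 1 to a set $F$ of $n$ such neurons. Its size condition holds for small $\kappa$, and the vectors vanish on $F$ because $F\cap\partial=\emptyset$.

In the first case take $v^i=\pm1_T/\sqrt{2\kappa}$, $B=(2\kappa)^{-1/2}$ and $y=3$. There are at most $e^{(5+o(1))nL}$ choices of $T$, $F$ and the signs. Each has probability at most $e^{-(9-o(1))nL}$.

In the second case take $v^i=v^S$, $B=\delta^{-1/2}$ and $y=\sqrt r-2\eta$, noting that $\|v^S\|_2^2\le(1+2a/\delta)k$. There are at most $e^{(1+o(1))nL}$ choices of $S$ and $F$, and $y^2/\rho>1$.

In the third case take $v^i=-v^S$ and $y=\eta$. Both $S$ and $F$ are now marked, so there are only $e^{o(kL)}$ choices.

The total failure probability is at most $e^{-2\gamma kL}$ for some $\gamma>0$. It can be summed over the columns because $N\le e^{\gamma kL}$.

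Now let $3\sqrt{2\kappa}\le\eta\sqrt\delta$. If $s<\delta$, no neuron of the column fires. Otherwise $\bar s\le s$, and a neuron with $\xi_i=0$ outside the first two classes of (7) has $h_i\le(\sqrt r-\eta)\sqrt s+o(1)$. It is silent, which proves (i).

If $z\ge\sqrt r+3\eta$, then $s\ge z^2>\delta$. A neuron with $\xi_i=1$ outside the first and third classes has $h_i\ge(\sqrt r+\eta)\sqrt s-o(1)$. It fires, which proves (ii). ∎

Self-control is what makes (i) possible. The local activity varies widely between columns and in time, and the threshold follows the noise at every value of $s$. It remains to estimate how often the cue is accidentally good.

**Lemma 3.** *Fix $r'>0$ and let neuron $i$ have $cC$ inputs. Uniformly in $0<c\le D$,*

$$\Pr(z_{i,0}^2\ge r')\le\exp[-k\min\{G_c(r'),L^2\}+o(k)].$$

*For fixed $c$ this probability equals $\exp[-kG_c(r')+o(k)]$. Moreover, for $0\le\zeta\le1$,*

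$$
G_c((1+\zeta)r')\le(1+3\zeta)\,G_c(r')+4\zeta c. \tag{8}
$$

*Proof.* The numbers $fk$ and $gk$ of correct and wrong active inputs are trinomial. The event $f+g>L^2$ has probability at most $(eD/L^2)^{L^2k}\le e^{-L^2k}$. By Stirling's formula, each of the remaining $e^{o(k)}$ values has probability at most $\exp[-k\Psi(f,g)+O(aL^4k+\ln k)]$, with equality for fixed $c$. This gives the upper bound.

Since $x\le\psi(x,y)+2y$, the minimizer defining $G_c(r')$ has $f+g\le G_c(r')+2c$. For fixed $c$ this is $O(L)$, by (4) and $m_0\ge a$. Rounding $fk$ up and $gk$ down preserves the constraint and raises $k\Psi$ by at most $O(L+\ln k)=o(k)$. This gives the lower bound.

Finally, multiplying the minimizer by $1+\zeta$ makes it admissible for $(1+\zeta)r'$. Its cost becomes $(1+\zeta)\Psi+(1+\zeta)(f+g)\ln(1+\zeta)-\zeta c$. The bound on $f+g$ and $(1+\zeta)\ln(1+\zeta)\le2\zeta$ give (8). ∎

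*Proof of Theorem 1.* Put $r_+=(\sqrt r+3\eta)^2$, and let $cC$ be an in-degree attaining $G$. By (8) and $\Lambda\ge\epsilon$, we can choose $\eta$ independently of $m_0$ so that $r_+<w$ and $G_c(r_+)\le(1-\epsilon/2)\Lambda$. Then choose $\kappa$ as in Lemma 2, with $w-4\kappa\ge r_+$ and $5\kappa\le\epsilon$. The cue has no active unmarked neurons. By induction on (i), Lemma 2 applies at every time step.

Call a column *lit* if all but at most $\kappa k$ of its neurons with $\xi_i=1$ are active. Call it *sound* if it has at least $(w-\kappa)k$ neurons with $\xi_i=1$. Suppose a sound column is lit at a time $t\ge1$. Each of its successors then sees $f\ge w-2\kappa$ and, by (i), $s\le f+2\kappa$. Thus $z^2\ge f-2\kappa\ge r_+$, and by (ii) the successor is lit at time $t+1$. The pattern therefore travels along every walk of sound columns.

Choose a base column $u_0$. For each column $u$ fix a walk from $u$ to $u_0$ and a walk from $u_0$ to $u$, both of length $\tau$. Also fix closed walks at $u_0$ of the lengths $\tau,\dots,2\tau-1$. By Chernoff's bound, any one of these walks meets an unsound column with probability at most $\pi=2\tau e^{-\kappa^2k/2}$. Since $\tau=O(kL)$ and $L=o(k)$, we have $\tau\pi=o(a)$. So w.h.p. all the closed walks are sound, and so are the walks from $u_0$ to all but a fraction $o(a)$ of the columns.

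A *nucleus* is a column of in-degree $cC$ that sees $z^2\ge r_+$ at time 0. It is lit at time 1. At least $N/(2\ell C)$ columns have this in-degree. By Lemma 3, the number $X$ of nuclei has $\mathbb EX\ge e^{\epsilon\Lambda k/2-o(k)}\to\infty$. A column shares inputs with at most two others, so $\operatorname{Var}X\le3\,\mathbb EX$. Hence $X\ge\mathbb EX/2$ w.h.p.

We need a nucleus whose walk to $u_0$ is sound. Order the values of $(\xi_j,\sigma_{j,0})$ as $(0,1)<(0,0)<(1,0)<(1,1)$. The ratio $f/\sqrt{f+g}$ increases with $f$ and decreases with $g$, so being a nucleus is an increasing event. The same is true of the soundness of a walk. By Harris' inequality [13], increasing events of independent ordered variables are nonnegatively correlated. The expected number of nuclei with an unsound walk to $u_0$ is thus at most $\pi\,\mathbb EX=o(\mathbb EX)$. W.h.p. some nucleus has a sound walk, and $u_0$ is lit at time $\tau+1$.

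Every integer at least $\tau$ is a sum of lengths of the closed walks. So $u_0$ is lit at all $t>2\tau$, and all but a fraction $o(a)$ of the columns are lit at all $t>3\tau$. A lit column contains at most $2\kappa k$ errors. Therefore $d_t\le2\kappa a/w+o(a)\le\epsilon a$. ∎

*Proof of Theorem 2.* Put $r_-=(\sqrt r-3\eta)^2$ and call neuron $i$ *favored* if $z_{i,0}^2\ge r_-$. We claim that, on any wiring with in-degrees at most $DC$, w.h.p. no neuron has more than $\delta k/2$ inputs that fire at time 1 without being favored.

Let $n=\kappa k$, with $\kappa\le\delta/4$ small. If the claim fails, some input set contains a set $F$ of $n$ such neurons, all with the same value of $\xi_i$. Each has $s_{i,0}\ge\delta$. The vectors $v^i=(\sigma_0-a)1_{\partial i}/\sqrt{s_{i,0}}$ therefore obey the norm bounds of Lemma 1 with $B=\delta^{-1/2}$. By (2) and (5), $\omega_i(v^i)\ge y+\eta$, where $y=\sqrt r-2\eta$ if $\xi_i=0$ and $y=\eta$ if $\xi_i=1$. Consequently

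$$
\sum_{i\in F}\omega_i(v^i1_{F^c})\ge yn\qquad\text{or}\qquad\sum_{i\in F}\omega_i(v^i1_F)\ge\eta n.
$$

By Lemma 1 the first event has probability at most $e^{-(1-o(1))nLy^2/\rho}$.

For the second event, let $F'$ be a uniformly random subset of $F$. Since $v_i^i=0$, the average of $\sum_{i\in F'}\omega_i(v^i1_{F\setminus F'})$ is one quarter of the full sum. Some $F'$ therefore gives at least $\eta n/4$. Multiply these vectors by $\sqrt{\delta/\kappa}$. They then have entries at most $\kappa^{-1/2}$ in absolute value and squared norm at most $k$, and for small $\kappa$ the sum is at least $2n$. Lemma 1 with $y=2$, summed over $F'$, bounds the probability by $2^ne^{-(4-o(1))nL}$.

An input set offers at most $e^{(1+o(1))nL}$ choices of $F$ with $\xi_i=0$, and in that case $y^2/\rho>1$. It offers $e^{o(kL)}$ choices with $\xi_i=1$. The claim thus fails at a given neuron with probability at most $e^{-2\gamma kL}$, for some $\gamma>0$ and uniformly in the wiring. Summing over the neurons proves it.

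In case (a), Eq. (8) lets us choose $\eta$ so that $G_c(r_-)\ge(1+\epsilon/2)\Lambda$ for every in-degree present. By Lemma 3, w.h.p. no neuron is favored. Then $s_{i,1}\le\delta/2$ for all $i$, and the network is silent from time 2 on.

In case (b), w.h.p. all in-degrees are at most $2C$, because $\ln N=o(C)$. Take $3\eta\le\epsilon/2$ and condition on $\xi$ and the cue. W.h.p. the cue has $(1+o(1))aN$ active neurons, of which $(m_0+o(1))aN$ are correct. By Chernoff's bound each neuron is then favored with probability at most $e^{-\beta k}$, where $\beta=\beta(\epsilon)>0$. This event depends only on that neuron's own input set, and the input sets are independent. A given neuron therefore has at least $\delta k/4$ favored inputs with probability at most $(Ce^{-\beta k})^{\delta k/4}$. This is $o(1/N)$, because $\ln C=o(k)$ and $\ln N=o(k^2)$. Together with the claim this gives $s_{i,1}<\delta$ for all $i$, and the network is again silent from time 2 on. ∎

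Finally, we turn to the information per synapse $\alpha I$ used in [4], where $I$ is the mutual information between $\xi_i$ and $\sigma_{i,t}$ at a randomly chosen site. Part of it is supplied by the cue, so we consider the gain $\alpha(I_t-I_0)$, as is done for pattern completion in [14].

Let $H$ be the binary entropy, so that $H(a)\sim aL$ and $\alpha aL=\rho/2$. For fixed $m_0$ the cue carries $I_0=(m_0+o(1))aL$. If $d_t\le\epsilon a$, Fano's inequality gives $I_t\ge(1+o(1))H(a)-H(\epsilon a)=(1-\epsilon+o(1))aL$. Under Theorem 1, therefore,

$$
\alpha(I_t-I_0)\ge\frac\rho2\,(1-m_0-\epsilon)-o(1)\qquad\text{for all }t>3\tau.
$$

Taking $\rho$ near 1, $m_0$ and $\epsilon$ small, and $\Lambda$ large brings the gain arbitrarily close to $1/2$ nat, or $0.72$ bits. With random dilution, retrieval requires $m_0\ge\sqrt\rho$. It then gains asymptotically at most $\rho(1-\sqrt\rho)/2\le2/27$ nat, which is smaller by the factor $27/4$.

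These results are asymptotic, and they need $N$ exponentially large in $aC$. Theorem 2 shows that this is unavoidable for rule (2) and weak cues when the in-degrees are $O(C)$. It does not cover other update rules. If $k/L$ grows slowly, the required $N$ is only slightly superpolynomial in $C$. We have not determined the best boundary for $\Lambda>\gamma L$, nor whether exactly equal degrees suffice when $\rho\ge1/2$.

In conclusion, the basin boundary $m_0=\sqrt\rho$ of sparsely coded self-controlled networks can be removed by changing the wiring. In the limit (3), with the same learning rule and the same number of synapses, local self-control on a columnar wiring retrieves from random cues of any fixed positive overlap at any fixed $\rho<1$, once $\Lambda$ is large enough.

---

[1] M. V. Tsodyks and M. V. Feigel'man, Europhys. Lett. **6**, 101 (1988).

[2] J.-P. Nadal and G. Toulouse, Network **1**, 61 (1990).

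[3] S. Amari, Neural Networks **2**, 451 (1989).

[4] D. R. C. Dominguez and D. Bollé, Phys. Rev. Lett. **80**, 2961 (1998); cond-mat/9801273.

[5] D. Bollé and G. Massolo, cond-mat/9909443; D. Bollé and D. Dominguez Carreta, cond-mat/9912101; D. Bollé and R. Heylen, arXiv:0708.0328.

[6] P. N. McGraw and M. Menzinger, Phys. Rev. E **68**, 047102 (2003).

[7] D. Dominguez, K. Koroutchev, E. Serrano and F. B. Rodríguez, cond-mat/0506535.

[8] N. Pradhan, S. Dasgupta and S. Sinha, arXiv:1101.5853; see also A. M. Dubreuil and N. Brunel, J. Comput. Neurosci. **40**, 157 (2016).

[9] A. Karbasi, A. H. Salavati and A. Shokrollahi, arXiv:1301.1555.

[10] M. Aizenman and J. L. Lebowitz, J. Phys. A **21**, 3801 (1988).

[11] T. Tlusty and J.-P. Eckmann, arXiv:0902.3384.

[12] C. M. Newman, Neural Networks **1**, 223 (1988); J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[13] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

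[14] F. Schwenker, F. T. Sommer and G. Palm, Neural Networks **9**, 445 (1996).
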